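# Sharp complexity of cyclic block coordinate descent with a common step size under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block coordinate gradient methods that visit each of $q$ blocks once per sweep, with one step size per sweep, on functions whose gradient is Hölder continuous with exponent $\beta\in(0,1)$. We ask how much can be gained by choosing the step sizes and the order as well as possible. With exact partial derivatives and $q\ge3$ blocks of dimension at least 18, the best cyclic method needs $\Theta(q^{(1-\beta)/(2\beta)}\epsilon^{-(1+\beta)/\beta})$ sweeps in the worst case to reach gradient norm $\epsilon$. On convex problems with a given level-set radius, it needs $\Theta(q^{(1-\beta)/(2\beta)}\delta^{-1/\beta})$ sweeps to reach objective error $\delta$. In the same setting, the exponent $1/\beta$ persists for all orders: for each small $\delta$, one convex function is hard for every sequence of permutations and step sizes, even if these are chosen with full knowledge of the function. Independent sampling needs only $O(\delta^{-2/(1+\beta)})$ passes in expectation, so sweeping loses in the exponent. The upper bounds for sweeps hold for all block sizes and with finite differences.

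**Keywords:** coordinate descent methods; Hölder continuous gradient; worst-case complexity; lower bounds; random permutations.

**AMS Subject Classification:** 90C25; 90C30; 90C60; 65K05.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where the variables are divided into $q$ blocks, $f^*:=\inf f$ is finite, and

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\beta\qquad\forall\,x,y\in\mathbb R^n. \tag{1.2}$$

In [2], Amaral proposed a cyclic block coordinate descent (BCD) method with finite differences for a class of problems containing (1.1). All blocks in a sweep share one regularization parameter $\sigma_k$, which is doubled when a descent test fails. The resulting bound is $O(\epsilon^{-(1+\beta)/\beta})$ sweeps, with a constant that grows like $q^{1/\beta}n^{(1-\beta)/(2\beta)}$. The cyclic order is adopted there partly because it makes the Hölder analysis easier. This suggests a question. *What does sweeping cost under (1.2), and could a better rule for $\sigma_k$, or for the order, remove that cost?*

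Other upper bounds under Hölder smoothness appear in [6] for cyclic selection, in [11] for independent sampling, and in [3] for flexible selection. The convex rate in [11] is $O(k^{-\beta})$.

More is known for Lipschitz gradients. In [5] and [14], convex rates for the cyclic order were obtained in terms of the level-set radius. In [15], it was shown that this order can lose a factor of order $n^2$ against independent sampling on quadratics, and [8] gives lower bounds for fixed block step sizes. In [10], random permutations were shown to match independent sampling on smooth strongly convex functions. In these comparisons the order affects the constants, but not the dependence on the accuracy. Step sizes can affect that dependence: long steps improve the exponent of the gradient method [1], and the best exponent for predetermined schedules was identified in [7].

In this work we answer the question above. For convex $f$, let $R$ bound the distance from the initial level set to the minimizers, let $\delta$ be the required objective error, and put $\kappa=MR^{1+\beta}/\delta$. The table gives the number of passes of $q$ block updates, up to factors depending only on $\beta\in(0,1)$. Random counts are expectations.

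| Block selection | Lower bound | Upper bound |
|---|---|---|
| Cyclic | $q^{\frac{1-\beta}{2\beta}}\kappa^{1/\beta}$ | $q^{\frac{1-\beta}{2\beta}}\kappa^{1/\beta}$ |
| A freely chosen permutation in each sweep | $\kappa^{1/\beta}$ | $(1+\ln q)^{\frac1{2\beta}}\kappa^{1/\beta}$, by random permutations |
| Independent sampling | not studied | $\kappa^{2/(1+\beta)}$ |

The first two rows also hold for reaching $\|\nabla f\|\le\epsilon$ without convexity, with $\kappa^{1/\beta}$ replaced by $M^{1/\beta}(f(x^0)-f^*)\epsilon^{-(1+\beta)/\beta}$. The last row follows from a standard argument and is included for comparison. For $\beta=1/2$, the exponent of the $\ell_{3/2}$ penalty tested in [2], the comparison is $\delta^{-2}$ against $\delta^{-4/3}$.

The lower bounds are our main contribution. They assume exact partial derivatives, one step size per sweep, $q\ge3$ blocks of dimension at least 18, and a sufficiently small tolerance. They place no restriction on how the step sizes are selected. In contrast with [7], the hard function does not depend on the schedule.

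Section 2 contains two auxiliary lemmas. Section 3 describes the methods and proves a descent estimate. The upper bounds are in Section 4, the lower bounds in Section 5, and the conclusions in Section 6.

## 2 Notation and auxiliary results

The norm is Euclidean, and $t_+=\max\{t,0\}$. Block $i$ has dimension $n_i$, and $P_i$ is the orthogonal projection onto it. We write $\Delta=f(x^0)-f^*$. Condition (1.2) implies

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac{M}{1+\beta}\|s\|^{1+\beta}. \tag{2.1}$$

As in [2], $\varphi_f(x,\lambda)$ is the vector of forward, backward or central difference quotients with increment $\lambda$, and $\varphi_f(x,0)=\nabla f(x)$. Each quotient is an average of a partial derivative over points within distance $\lambda$ of $x$. Its error is therefore at most $M\lambda^\beta$.

The first lemma applies the dyadic argument of Rademacher and Menshov to a nonlinear map. Its linear counterpart is the triangular truncation estimate [9], used for quadratics in [14].

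**Lemma 1.** *Let (1.2) hold with $\beta\in(0,1)$. Suppose that $y^i-y^{i-1}$ lies in block $i$ for $i=1,\dots,q$, and put $s=y^q-y^0$. Then*

$$\Big\|\sum_{i=1}^qP_i\big(\nabla f(y^{i-1})-\nabla f(y^0)\big)\Big\|\le\frac{5q^{(1-\beta)/2}}{1-\beta}M\|s\|^\beta .$$

*Proof.* Add empty blocks until there are $2^J<2q$ blocks. For $0\le r<J$, divide $\{0,\dots,2^J-1\}$ into $2^r$ intervals $[a,a+2\ell)$, where $\ell=2^{J-r-1}$. Set

$$\zeta^r=\sum_a\ \sum_{i:\ a+\ell\le i-1<a+2\ell}P_i\big(\nabla f(y^{a+\ell})-\nabla f(y^a)\big).$$

By the binary expansion of $i-1$, the sum $\sum_rP_i\zeta^r$ telescopes to $P_i(\nabla f(y^{i-1})-\nabla f(y^0))$.

For fixed $r$, terms with different $a$ lie in different blocks. The vectors $y^{a+\ell}-y^a$ are projections of $s$ onto disjoint sets of blocks. By concavity,

$$\|\zeta^r\|^2\le M^2\sum_a\|y^{a+\ell}-y^a\|^{2\beta}\le M^22^{r(1-\beta)}\|s\|^{2\beta}.$$

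With $\nu=(1-\beta)/2$, we have $\sum_{r<J}2^{r\nu}\le(2q)^\nu/(\nu\ln2)\le5q^\nu/(1-\beta)$. □

The second lemma glues any number of convex functions without a loss that depends on that number. Its proof uses the smooth convex interpolation inequality of [4, 16].

**Lemma 2.** *Let $\{\Phi_r\}$ be a finite family of nonnegative convex functions vanishing at $0$. Suppose that their gradients are $L$-Lipschitz and take values in a compact convex set $\mathcal C$. Define*

$$E_r=\{x:\ \Phi_{r'}(x)\le\tfrac34\Phi_r(x)\text{ for all }r'\ne r\}.$$

*There is a convex function $\Phi$, with a $17L$-Lipschitz gradient taking values in $\mathcal C$, such that $\Phi=\Phi_r$ and $\nabla\Phi=\nabla\Phi_r$ on $E_r$ for every $r$.*

*Proof.* Nonnegativity gives $\|\nabla\Phi_r\|^2\le2L\Phi_r$. Hence, for $x\in E_{r'}$ and $r\ne r'$,

$$\|\nabla\Phi_{r'}(x)-\nabla\Phi_r(x)\|^2\le8L\Phi_{r'}(x)\le32L\big(\Phi_{r'}(x)-\Phi_r(x)\big).$$

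Convexity and smoothness give

$$\Phi_r(x)\ge\Phi_r(z)+\langle\nabla\Phi_r(z),x-z\rangle+\tfrac1{2L}\|\nabla\Phi_r(x)-\nabla\Phi_r(z)\|^2.$$

Since $\|a+b\|^2/34\le\|a\|^2/32+\|b\|^2/2$, we obtain

$$\Phi_{r'}(x)\ge\Phi_r(z)+\langle\nabla\Phi_r(z),x-z\rangle+\tfrac1{34L}\|\nabla\Phi_{r'}(x)-\nabla\Phi_r(z)\|^2. \tag{2.2}$$

This inequality also holds for $r=r'$. Put $Q=+\infty$ outside $\mathcal C$ and, for $w\in\mathcal C$,

$$Q(w)=\sup_{r',\ x\in E_{r'}}\Big\{\langle w,x\rangle-\Phi_{r'}(x)+\tfrac1{34L}\|w-\nabla\Phi_{r'}(x)\|^2\Big\}.$$

If $z\in E_r$, then $Q(w)\ge\langle w,z\rangle-\Phi_r(z)$ for every $w$. By (2.2), equality holds at $w=\nabla\Phi_r(z)$.

As $0\in E_r$, the function $Q$ is proper. It is also closed and $1/(17L)$-strongly convex. Its conjugate $\Phi=Q^*$ therefore has a $17L$-Lipschitz gradient with values in $\mathcal C$. The equality case gives $\Phi(z)=\Phi_r(z)$ and $\nabla\Phi(z)=\nabla\Phi_r(z)$. □

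## 3 BCD with a common regularization parameter

We consider the following class of methods.

**Algorithm 1. General sweep method.** Let $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

**Step 1.** Choose a point $z^k\in\operatorname{conv}\{x^0,\dots,x^k\}$, a permutation $\pi_k$ of the blocks, and parameters $\sigma_k>0$ and $\lambda_k\ge0$.

**Step 2.** Set $x^{k,0}=z^k$ and compute

$$x^{k,i}=x^{k,i-1}-\sigma_k^{-1}P_{\pi_k(i)}\varphi_f(x^{k,i-1},\lambda_k),\qquad i=1,\dots,q.$$

**Step 3.** Set $x^{k+1}=x^{k,q}$.

A sweep is *exact* if $\lambda_k=0$, *cyclic* if $\pi_k$ is the identity, and *reshuffled* if $\pi_k$ is uniformly random and independent of the past. The method of [2], with composite term $h=0$ and model matrices $B_{(i)}=0$, is a cyclic instance. A rejected trial corresponds to $z^{k+1}=z^k$.

*Remark 1.* We take $h=0$ because a nonsmooth nonseparable term can stop block methods at nonstationary points, as observed in [17]. For example, let $f(x)=\frac12\|x-(1,1)\|^2$ and $h(x)=2|x_1-x_2|$. Both exact block subproblems at the origin return the zero step, although $\partial(f+h)(0)$ has distance $\sqrt2$ from zero. Thus the passage from blockwise to full stationarity in [2, Remark 3] needs a further assumption on $h$.

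**Assumption 1.** *Condition (1.2) holds with $\beta\in(0,1)$, and $f^*>-\infty$.*

Define

$$\Gamma=\begin{cases}5q^{(1-\beta)/2}/(1-\beta)&\text{for cyclic sweeps},\\ \sqrt{1+\ln q}&\text{for reshuffled sweeps},\end{cases}\qquad \sigma_*=\frac\epsilon2\Big(\frac{16\Gamma M}{\epsilon}\Big)^{1/\beta}.$$

**Lemma 3.** *Let Assumption 1 hold, and suppose that $\|\nabla f(x)\|>\epsilon$, $\sigma\ge\sigma_*$ and $\sqrt nM\lambda^\beta\le\epsilon/8$. The end point $x^+$ of a cyclic or reshuffled sweep from $x$ satisfies*

$$\mathbb Ef(x^+)\le f(x)-\frac2{9\sigma}\|\nabla f(x)\|^2 .$$

*Proof.* Let $y^0=x,\dots,y^q=x^+$ be the points of the sweep. Put $s=x^+-x$ and $\zeta=-\sigma s-\nabla f(x)$, and let $S^2=\mathbb E\|s\|^2$ and $Z^2=\mathbb E\|\zeta\|^2$. We claim that

$$Z\le\Gamma MS^\beta+\epsilon/8. \tag{3.1}$$

The finite differences contribute at most $\sqrt nM\lambda^\beta\le\epsilon/8$ to $Z$. The rest of $\zeta$ is $\sum_iP_{\pi(i)}(\nabla f(y^{i-1})-\nabla f(x))$, which Lemma 1 bounds in the cyclic case.

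In the reshuffled case, given the earlier choices, $\pi(i)$ is uniform among $q-i+1$ blocks. Also $\|y^{i-1}-x\|\le\|s\|$. The mean squared norm of the sum is therefore at most

$$\sum_{i=1}^q\frac{M^2\,\mathbb E\|s\|^{2\beta}}{q-i+1}\le(1+\ln q)M^2S^{2\beta}.$$

This proves (3.1).

Let $S_0=\epsilon/(2\sigma)$. The choice of $\sigma_*$ gives $2\Gamma MS_0^\beta\le\epsilon/8=\sigma S_0/4$. If $S<S_0$, then $\|\nabla f(x)\|\le\sigma S+Z<\epsilon$, a contradiction. Hence $S\ge S_0$. Since $\Gamma\ge1$ and $\beta<1$,

$$Z+MS^\beta\le2\Gamma MS^\beta+\epsilon/8\le\sigma S/2.$$

By (2.1), the Cauchy–Schwarz inequality and Jensen's inequality,

$$\mathbb Ef(x^+)-f(x)\le-\sigma S^2+ZS+MS^{1+\beta}\le-\sigma S^2/2.$$

The result follows from $\|\nabla f(x)\|\le\sigma S+Z\le3\sigma S/2$. □

## 4 Complexity analysis

For objective errors we add the following condition.

**Assumption 2.** *The function $f$ is convex, its set of minimizers $X^*$ is nonempty, and $d(x,X^*)\le R$ whenever $f(x)\le f(x^0)$.*

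Recall that $\kappa=MR^{1+\beta}/\delta$. We use a standard fact about stopping times. If a nonnegative process starts at $W_0$ and decreases in conditional expectation by at least $a>0$ at each step before a stopping time $N$, then $\mathbb EN\le W_0/a$.

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with cyclic sweeps or with reshuffled sweeps, taking $z^k=x^k$, $\sigma_k=\sigma_*$ and $\sqrt nM\lambda_k^\beta\le\epsilon/8$.*

*(a) The first index $N$ with $\|\nabla f(x^N)\|\le\epsilon$ satisfies*

$$\mathbb EN\le\tfrac94(16\Gamma M)^{1/\beta}\Delta\,\epsilon^{-(1+\beta)/\beta}.$$

*(b) If Assumption 2 also holds and $\epsilon=\delta/R$, the first index $N$ with $f(x^N)-f^*\le\delta$ satisfies*

$$\mathbb EN\le\tfrac92(16\Gamma\kappa)^{1/\beta}.$$

*Proof.* In (a), Lemma 3 gives an expected decrease of at least $2\epsilon^2/(9\sigma_*)$ in each sweep before $N$.

For (b), we may assume $\Delta>\delta$. Let $t=f(x)-f^*$. We first show that

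$$\|\nabla f(x)\|\ge\min\{t,\Delta\}/R. \tag{4.1}$$

For $t\le\Delta$, this follows from convexity. For $t>\Delta$, consider the segment from the projection of $x$ onto $X^*$ to $x$. Along it, $f$ reaches $f(x^0)$ within distance $R$. Its slope at $x$ is therefore at least $\Delta/R$.

Put $\omega(t)=\min\{\max\{t,\delta\},\Delta\}$ and $W(t)=\int_0^t\omega(\tau)^{-2}d\tau$. The function $W$ is increasing and concave, and $W(\Delta)\le2/\delta$. Before time $N$, (4.1) gives $\|\nabla f(x^k)\|\ge\omega(f(x^k)-f^*)/R>\epsilon$. By Lemma 3 and the tangent inequality for $W$, the process $W(f(x^k)-f^*)$ decreases in conditional expectation by at least $2/(9\sigma_*R^2)$. Thus $\mathbb EN\le9\sigma_*R^2/\delta$, which is the stated bound. □

The doubling rule gives a similar guarantee without knowledge of $M$ or $\beta$.

**Corollary 1.** *Let Assumption 1 hold. Run the method of [2] with $h=0$, $B_{(i)}=0$ and $0<\alpha\le2/9$, omitting its stopping test. It reaches a point with $\|\nabla f\|\le\epsilon$ after at most*

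$$\frac{\sigma_{\max}\Delta}{\alpha\epsilon^2}+\log_2\frac{\sigma_{\max}}{\sigma_0}$$

*sweeps, including rejected ones, where*

$$\sigma_{\max}=\max\{\sigma_0,2\bar\sigma\},\qquad\bar\sigma=\epsilon\Big(\frac{80\,n^{(1-\beta)/2}M}{(1-\beta)\epsilon}\Big)^{1/\beta}.$$

*Proof.* That method uses $\lambda_k\le\epsilon/(\sigma_k\sqrt n)$. It accepts a sweep if $f$ decreases by at least $\alpha\epsilon^2/\sigma_k$, and otherwise doubles $\sigma_k$. If $\sigma_k\ge\bar\sigma$, both parameter conditions of Lemma 3 hold. Such a sweep is accepted as long as the current gradient norm exceeds $\epsilon$. Hence $\sigma_k\le\sigma_{\max}$ until the target is reached, and the two terms count accepted and rejected sweeps. □

The factor $q^{1/\beta}$ of [2, Theorem 3] is absent here, and the conclusion concerns the gradient rather than the length of the step.

The next bound is the usual stochastic gradient argument [12], and has the exponent of the universal primal gradient method [13].

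**Proposition 1.** *Let Assumptions 1 and 2 hold. Repeat the update $x^+=x-\sigma^{-1}P_i\nabla f(x)$, with independent uniform indices $i$ and $\sigma=3M^{2/(1+\beta)}\delta^{-(1-\beta)/(1+\beta)}$. The expected number of block updates until $f-f^*\le\delta$ is at most $3q\kappa^{2/(1+\beta)}$.*

*Proof.* Let $t=f(x)-f^*>\delta$. Minimizing (2.1) over $s$ gives $t\ge\frac\beta{1+\beta}M^{-1/\beta}\|\nabla f(x)\|^{(1+\beta)/\beta}$. Since $a^{2/a}<3$ for all $a>0$,

$$\|\nabla f(x)\|^2\le3M^{2/(1+\beta)}t^{2\beta/(1+\beta)}\le\sigma t.$$

For the minimizer $x^*$ nearest to $x^0$, it follows that

$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{2t}{q\sigma}+\frac{\|\nabla f(x)\|^2}{q\sigma^2}\le\|x-x^*\|^2-\frac\delta{q\sigma}.$$

The expected number of updates is thus at most $q\sigma R^2/\delta$. □

## 5 Worst-case examples

We construct a convex function that is linear, with nonzero slope, along a subspace $V$. A sweep starting in $V$ leaves $V$ and returns to it exactly, for every order and every step size $\eta=1/\sigma$. Short sweeps descend by a bounded amount, and long sweeps do not descend.

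*Example 1 (three blocks).* Throughout this example, $(i,j,l)$ is an ordering of $\{1,2,3\}$. Label an orthonormal basis of $\mathbb R^{27}$ by

$$e^i_i\quad(i=1,2,3),\qquad a^i_j,\ b^i_j,\ e^{ij}_i,\ e^{ij}_j\quad(i\ne j).$$

The subscript specifies the block, so each block has nine basis vectors. Define three vectors $v^i$ and six vectors $u^{ij}$ by

$$v^i=e^i_i+a^i_j+a^i_l,\qquad u^{ij}=e^{ij}_i+(e^{ij}_j-5a^i_j-2b^i_j)+(2b^i_l-a^i_l).$$

Their nine projections onto any one block form a basis of that block. For each of these nine vectors $w$, direct computation gives

$$\langle w,P_jv^i\rangle=-\langle w,P_lu^{ij}\rangle=\begin{cases}1,&w=v^i,\\-5,&w=u^{ij},\\-1,&w=u^{il},\\0,&\text{otherwise}.\end{cases} \tag{5.1}$$

Choose $\xi_1,\xi_2\in\mathbb R^2$ with $\|\xi_1\|^2=\|\xi_2\|^2=2T$ and $\langle\xi_1,\xi_2\rangle=T$. For $p=1,2$, write $w_p=w\otimes\xi_p\in\mathbb R^{54}$. Each block now has dimension 18, and the projections of the eighteen vectors $w_p$ form a basis of it. Set $d_1=1$ and $d_2=-6$. There is then a unique $g\in\mathbb R^{54}$ such that, for all orderings and both values of $p$,

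$$\begin{aligned}\langle g,P_iv^i_p\rangle&=-4,&\langle g,P_jv^i_p\rangle=\langle g,P_lv^i_p\rangle&=2,\\ \langle g,P_lu^{ij}_p\rangle&=d_p,&\langle g,P_iu^{ij}_p\rangle=\langle g,P_ju^{ij}_p\rangle&=-d_p/2.\end{aligned} \tag{5.2}$$

Its norm $\gamma$ is positive and proportional to $T^{-1/2}$. Fix, once and for all, $T\ge3$ such that $\gamma\le1$.

Let $V$ be the orthogonal complement of the eighteen vectors $w_p$. By (5.1) and (5.2),

$$g\in V,\qquad P_jv^i_p+P_lu^{ij}_p\in V. \tag{5.3}$$

Next define the scalar functions

$$\theta_p(\eta)=\min\{1,(\eta-p)_+\},\qquad\Theta_p(\eta)=\int_{-\infty}^\eta\theta_p(t)\,dt,$$

$$\mu_p=T(\theta_1+\theta_2+\theta_p),\qquad A_p(\eta)=\eta\big(d_p+5\mu_p(\eta)\big).$$

Note that $\mu_p=\langle\xi_p,\theta_1\xi_1+\theta_2\xi_2\rangle$ and $\Theta_p(\eta)\ge(\eta-p-1)_+$.

Put $t_p=A_p(p)$, so that $t_1=1$ and $t_2=10T-12\ge18$. On $[0,p]$ we have $A_p\le t_p$. The slope of $A_1$ on $[1,\infty)$ is at least $10T\ge30$, and the slope of $A_2$ on $[2,\infty)$ is at least $5T-6\ge9$. We can therefore define $\psi_p$ by requiring that it vanish on $(-\infty,t_p]$ and that

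$$\psi_p'(A_p(\eta))=\theta_p(\eta)\qquad(\eta\ge0). \tag{5.4}$$

Its derivative is nondecreasing and Lipschitz, with values in $[0,1]$. Moreover,

$$\psi_p(t)\le(t-t_p)_+,\qquad\psi_1(A_1(\eta))\ge30\,\Theta_1(\eta). \tag{5.5}$$

Finally, define nine nonnegative convex functions:

$$\Phi_i(y)=\sum_{p=1}^24\,\Theta_p\big(\langle v^i_p,y\rangle/4\big),\qquad\Phi_{ij}(y)=\sum_{p=1}^2\psi_p\big(\langle u^{ij}_p,y\rangle\big).$$

They vanish on $V$, and their gradients lie in $V^\perp$. An absolute constant $L_0\ge1$ bounds the norms and the Lipschitz constants of these gradients. Let $E_i$ and $E_{ij}$ be the corresponding sets from Lemma 2.

**Lemma 4.** *Fix an ordering $(i,j,l)$ and $\eta\ge0$. Put $v=\sum_p\theta_p(\eta)v^i_p$, $u=\sum_p\theta_p(\eta)u^{ij}_p$, and*

$$y^1=-\eta P_ig,\qquad y^2=y^1-\eta P_j(g+v),\qquad y^3=y^2-\eta P_l(g+u).$$

*Then:*

*(a) $y^1\in E_i$ and $\nabla\Phi_i(y^1)=v$;*

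*(b) $y^2\in E_{ij}$ and $\nabla\Phi_{ij}(y^2)=u$;*

*(c) $y^3\in V$;*

*(d) each of $\langle g,y^1\rangle+\Phi_i(y^1)$, $\langle g,y^2\rangle+\Phi_{ij}(y^2)$ and $\langle g,y^3\rangle$ is at least $-12$.*

*Proof.* (a) By (5.2), $\langle v^i_p,y^1\rangle=4\eta$. This gives the gradient formula and

$$\Phi_i(y^1)\ge4(\eta-2)_++4(\eta-3)_+. \tag{5.6}$$

For $k\ne i$, we have $\langle v^k_p,y^1\rangle=-2\eta$, so $\Phi_k(y^1)=0$.

For a double index $r$, the pair $(\langle u^r_1,y^1\rangle,\langle u^r_2,y^1\rangle)$ equals $(\eta/2,-3\eta)$ if $i$ occurs in $r$, and $(-\eta,6\eta)$ otherwise. By (5.5), $\Phi_r(y^1)$ is at most $(\eta-2)_+/2$ or $6(\eta-3)_+$, respectively. Both are at most three quarters of the right side of (5.6).

(b) Since $y^2=-\eta g+\eta P_lg-\eta P_jv$ and $g\in V$,

$$\langle w_p,y^2\rangle=\eta\big(\langle g,P_lw_p\rangle-\langle w,P_jv^i\rangle\mu_p\big).$$

Equations (5.1) and (5.2) give the following values of the expression in parentheses.

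| $v^i$ | $v^j$ | $v^l$ | $u^{ij}$ | $u^{ji}$ | $u^{il}$ | $u^{jl},u^{lj},u^{li}$ |
|---|---|---|---|---|---|---|
| $2-\mu_p$ | $2$ | $-4$ | $d_p+5\mu_p$ | $d_p$ | $\mu_p-d_p/2$ | $-d_p/2$ |

In particular, $\langle u^{ij}_p,y^2\rangle=A_p(\eta)$. By (5.4) and (5.5), $\nabla\Phi_{ij}(y^2)=u$ and $\Phi_{ij}(y^2)\ge30\Theta_1(\eta)$. For every single index $k$,

$$\Phi_k(y^2)\le4\Theta_1(\eta/2)+4\Theta_2(\eta/2)\le8\Theta_1(\eta)\le\tfrac34\Phi_{ij}(y^2).$$

Now let $r\ne ij$ be a double index, and put $t=\langle u^r_p,y^2\rangle$. We show that $\psi_p(t)\le\frac34\psi_p(A_p)$ for each $p$. Since $\psi_p$ is convex and nondecreasing with $\psi_p(t_p)=0$, it suffices to check that

$$t\le t_p\quad\text{or}\quad t\le\tfrac34A_p+\tfrac14t_p. \tag{5.7}$$

1. Let $p=1$ and $r\ne ji$. Then $t\le\eta\mu_1\le A_1/5$.
2. Let $p=1$ and $r=ji$. Then $t=\eta$. If $\eta\le1$, the first inequality in (5.7) holds. Otherwise $A_1\ge1+30(\eta-1)$ gives the second.
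3. Let $p=2$ and $\eta\le2$. Then $\mu_2\le T$, so $t\le\eta(3+\mu_2)\le6+2T\le t_2$.
4. Let $p=2$ and $\eta\ge2$. Then $\mu_2\ge T\ge3$, so $t\le\eta(3+\mu_2)\le\frac34\eta(5\mu_2-6)=\frac34A_2$.

Hence $y^2\in E_{ij}$.

(c) We have $y^3=-\eta(g+P_jv+P_lu)$, which belongs to $V$ by (5.3).

(d) By (5.2) and $\gamma\le1$, we have $\langle g,y^1\rangle\ge-\eta$ and $\langle g,y^2\rangle\ge-5\eta$. The first two quantities are therefore at least $-\eta+4(\eta-2)_+\ge-2$ and $-5\eta+30(\eta-2)_+\ge-10$. Finally,

$$\langle g,y^3\rangle=-\eta\big(\gamma^2+3\theta_1(\eta)-4\theta_2(\eta)\big).$$

This is at least $-12$ for $\eta\le3$, and equals $\eta(1-\gamma^2)\ge0$ for $\eta\ge3$. □

The dependence on $q$ comes from using many copies of Example 1. In a cyclic sweep only one copy is active at a time, so Lemma 2 combines them with a smoothness constant independent of their number.

*Example 2 (many blocks).* Suppose that $n_i\ge18$ for all $i$, and let $m$ be an integer with $1\le m\le q/3$. Place a copy of Example 1 on each of the first $m$ consecutive triples of blocks, using 18 coordinates of each block.

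Let $\bar g$ be the sum of the copies of $g$, so that $\|\bar g\|=\gamma\sqrt m$. Let $\bar V$ be the orthogonal complement of all copies of the vectors $w_p$. Apply Lemma 2 to the $9m$ functions, with $\mathcal C=\{w\in\bar V^\perp:\|w\|\le L_0\}$, and set

$$f_0(y)=\langle\bar g,y\rangle+\Phi(y).$$

We have $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Since $\nabla\Phi$ takes values in $\bar V^\perp$ and $\bar g\in\bar V$,

$$f_0(z+y)=\langle\bar g,z\rangle+f_0(y),\qquad\|\nabla f_0(y)\|\ge\gamma\sqrt m\qquad(z\in\bar V,\ y\in\mathbb R^n). \tag{5.8}$$

Call an order *$m$-admissible* if, after entering one of the $m$ triples, it completes that triple before entering another. Every order is $1$-admissible, and the cyclic order is $m$-admissible for every $m$.

**Lemma 5.** *For every $\sigma>0$, an exact $m$-admissible sweep for $f_0$ from $z\in\bar V$ ends in $\bar V$. All its points satisfy $f_0\ge f_0(z)-12m$.*

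*Proof.* Unused coordinates do not move. Suppose that a triple is entered at $z'\in\bar V$, where $\nabla f_0(z')=\bar g$, and is visited in the order $(i,j,l)$. Take $y^1,y^2,y^3$ from Lemma 4 for this copy, with $\eta=1/\sigma$.

The functions of all other copies vanish at these vectors. Thus $y^1\in E_i$ and $y^2\in E_{ij}$ also for the enlarged family. By Lemma 2 and (5.8), the three updates produce $z'+y^1$, $z'+y^2$ and $z'+y^3$. The last point lies in $\bar V$, and all three have value at least $f_0(z')-12$. Apply this to the $m$ triples in turn. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\beta\in(0,1]$, let $n_i\ge18$ for all $i$, and let $m$ be an integer with $1\le m\le q/3$. Suppose that $M,\Delta,\epsilon>0$ satisfy*

$$\rho:=\frac{M\Delta^\beta}{C\epsilon^{1+\beta}}\ge1.$$

*Then there is a function $f$ satisfying (1.2) and Assumption 2, with $x^0=0$, $f(0)-f^*=\Delta$ and $R=\Delta/\epsilon$, for which the following holds. In every run of Algorithm 1 with exact $m$-admissible sweeps, all points of the first*

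$$K=\Big\lfloor\tfrac1{12}\,m^{\frac{1-\beta}{2\beta}}\rho^{1/\beta}\Big\rfloor$$

*sweeps, and all convex combinations of $x^0,\dots,x^K$, satisfy*

$$f-f^*\ge\Delta/3\qquad\text{and}\qquad\|\nabla f\|\ge2\epsilon.$$

*Proof.* We first truncate $f_0$ from below. Put $D=m^{(1+\beta)/(2\beta)}\rho^{1/\beta}$, so that $12mK\le D$. Define

$$\chi(t)=\int_{-\infty}^t\min\{1,(2+\tau/D)_+\}\,d\tau,\qquad f_1=\chi\circ f_0.$$

The function $f_1$ is convex, and its minimum $0$ is attained where $f_0\le-2D$. Where $f_0\ge-D$, we have $f_1=f_0+3D/2$ and $\nabla f_1=\nabla f_0$.

The initial level set of $f_1$ is $\{f_0\le0\}$. By (5.8), translation by $-2D\bar g/\|\bar g\|^2$ carries this set into the minimizers. Its radius is therefore at most $2D/(\gamma\sqrt m)$.

Consider a run for $f_1$. We claim that $x^k\in\bar V$ and $f_0(x^k)\ge-12mk$ for $k\le K$. Suppose that this holds up to some $k<K$. Since $f_0$ is linear on $\bar V$, we have $z^k\in\bar V$ and $f_0(z^k)\ge-12mk$. By Lemma 5, the sweep for $f_0$ from $z^k$ stays where $f_0\ge-12m(k+1)\ge-D$. It therefore coincides with the sweep for $f_1$, which proves the claim. At all the points listed in the theorem, we thus have

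$$f_1\ge D/2,\qquad\|\nabla f_1\|\ge\gamma\sqrt m. \tag{5.9}$$

Next we bound the Hölder constant of $\nabla f_1=\chi'(f_0)\nabla f_0$. Put $G=2L_0\sqrt m$, so that $\|\nabla f_0\|\le G$. Using $\min\{1,t\}\le t^\beta$, we obtain

$$\|\nabla f_0(x)-\nabla f_0(y)\|\le17L_0\|x-y\|^\beta,\qquad|\chi'(f_0(x))-\chi'(f_0(y))|\le(G/D)^\beta\|x-y\|^\beta.$$

Since $D^\beta\ge m^{(1+\beta)/2}$, the Hölder constant of $\nabla f_1$ is at most $17L_0+G^{1+\beta}D^{-\beta}\le21L_0^2$.

Finally, set

$$f(x)=c_1f_1(x/c_2),\qquad c_1=\frac{2\Delta}{3D},\qquad c_2=\frac{\Delta\gamma\sqrt m}{3D\epsilon}.$$

Then $f(0)-f^*=\Delta$, and the level-set radius is at most $2\Delta/(3\epsilon)$. The Hölder constant of $\nabla f$ is at most

$$21L_0^2\,c_1c_2^{-1-\beta}\le126L_0^2\gamma^{-2}\,\epsilon^{1+\beta}\Delta^{-\beta}\rho.$$

The right side equals $M$ for $C=126L_0^2\gamma^{-2}$. Runs for $f$ correspond to runs for $f_1$ with rescaled $\sigma_k$, and (5.9) becomes the conclusion of the theorem. □

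**Corollary 2.** *Let $\beta\in(0,1]$, $q\ge3$, $n_i\ge18$ for all $i$, and $\kappa=MR^{1+\beta}/\delta\ge4C$. Each statement below holds for some function satisfying (1.2) and Assumption 2, with $x^0=0$.*

*(a) Every run of Algorithm 1 with exact sweeps needs more than $\frac1{12}(\kappa/(4C))^{1/\beta}$ sweeps to reach $f-f^*\le\delta$, whatever its permutations and step sizes.*

*(b) Every run with exact cyclic sweeps needs more than $\frac1{12}\lfloor q/3\rfloor^{(1-\beta)/(2\beta)}(\kappa/(4C))^{1/\beta}$ sweeps.*

*Proof.* Apply Theorem 2 with $\Delta=4\delta$ and $\epsilon=4\delta/R$, so that $\rho=\kappa/(4C)$. Take $m=1$ for (a) and $m=\lfloor q/3\rfloor$ for (b). □

For $\beta<1$, Corollary 2(b) matches the cyclic bound of Theorem 1(b) up to a factor depending only on $\beta$. Theorem 2 with $m=\lfloor q/3\rfloor$ matches Theorem 1(a) in the same way. Corollary 2(a) and Proposition 1 give the separation from independent sampling, since $1/\beta>2/(1+\beta)$.

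*Remark 2.* For $\beta=1$, Corollary 2(a) gives $\Omega(\kappa)$ sweeps. The gradient method with silver step sizes needs only $O(\kappa^{0.787})$ steps [1]. Acceleration by step sizes alone thus fails for Algorithm 1 already with three blocks of dimension 18, in every order.

*Remark 3.* The lower bounds persist for sufficiently accurate finite differences if the step sizes are bounded. Fix the function of Theorem 2 and $\sigma_{\min}>0$. For each of the finitely many sequences of orders, the first $K$ sweeps depend continuously on the convex weights, on $1/\sigma_k\in[0,1/\sigma_{\min}]$, and on $\lambda_k\in[0,1]$. By compactness, there is $\bar\lambda>0$ such that all the points considered satisfy $f-f^*>\Delta/4$ and $\|\nabla f\|>\epsilon$ whenever every $\lambda_k\le\bar\lambda$. We do not estimate $\bar\lambda$.

## 6 Conclusions

For exact sweeps with a common step size over at least three blocks of dimension at least 18, we determined the worst-case complexity of cyclic BCD under Hölder smoothness, up to factors depending only on $\beta$. The cyclic order costs a factor $q^{(1-\beta)/(2\beta)}$, which no rule for $\sigma_k$ can remove. When $n=O(q)$, the doubling rule of [2] already attains the resulting stationarity bound for small $\epsilon$. Reshuffling reduces the factor to at most a power of $1+\ln q$. On convex problems, however, no choice of permutations recovers the exponent of independent sampling.

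The lower bounds do not cover momentum, stored gradients, general matrices $B_{(i)}$, or step sizes that vary within a sweep, such as those of [6]. We leave open the cases of two blocks and of scalar blocks, and whether the logarithm in the reshuffling bound is necessary.
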